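# A Short Convergence Proof for Multi-Layer Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the linear convergence theorem of Karakoç, Scaglione, Nedić, and Reisslein for multi-layer network utility maximization (ML-NUM), with the same step sizes and rates. The theorem concerns a single resource and strongly concave, smooth utilities. Each layer starts in its projection interval and iterates with the layers above it fixed and those below it converged. Each cluster is assumed to have an unsaturated user at every interior supply and at the optimum. The proof rests on one observation: every update, whether of a price or of a resource, compares two points on a demand curve. The mean value theorem bounds the slope of the chord between them, and that slope determines the error after the update. The argument extends to any number of layers when the target prices lie in their projection intervals.**

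***Index Terms*—Distributed computation, network resource allocation, linear convergence.**

## I. Introduction

This paper concerns the sharing of one resource through a hierarchy, in which a central controller supplies operators and the operators supply end-users. In the ML-NUM algorithm of Karakoç *et al.* [1], [2], local prices, operator resources, and a global price are adjusted on successively slower time-scales. The main convergence theorem [1, Thm. 2] gives an explicit linear rate for each of these three iterations.

Price-based allocation goes back, in networking, to Kelly *et al.* [3] and to Low and Lapsley [4]. Combinations of price and resource updates are studied in [5]. The proof in [1] bounds a second derivative separately for each iteration. It divides the users into three classes according to their active constraints, differentiates the aggregate demand and its inverse, and then invokes the rate analysis of the gradient method in [6]. The calculation is repeated for $L$ layers.

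The closest other work is that of Magnússon *et al.* [7, Prop. 4], which treats two layers. They assume that the users' ranges of marginal utility have a connected union, deduce that the dual function is strongly convex, and finish with a scalar one-step estimate. Our covering condition (8) is theirs. Their estimate uses steps small enough to avoid overshooting, gives the factor $1-\beta/\alpha$ where [1] has $(\alpha-\beta)/(\alpha+\beta)$, and does not cover resource updates. Necoara and Nedelcu [8] obtain linear rates for dual gradient methods from error bounds.

The factor $(\alpha-\beta)/(\alpha+\beta)$ is classical [9]. Deriving it from bounds on chord slopes is the scalar case of the sector approach to gradient methods [10], [11]. Likewise, the reciprocal slopes that appear below are the scalar form of the duality between strong convexity and smoothness.

### A. Contributions

Our contribution is a simpler proof of a known theorem. First, we express the change in a user's demand through the length of an intersection of two intervals. This handles saturated and unsaturated users in one formula. Second, we read the resource update off the same chord as the price update. The two updates then differ only by the substitution $c\mapsto\alpha\beta/c$ in the chord slope, and this substitution preserves $[\beta,\alpha]$. We never differentiate a demand curve or its inverse, and we quote no convergence theorem.

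The results are stated in Sec. III and proved in the Appendix. Sec. IV recovers the tracking bound of [1] from the same identities. Sec. V shows that the rates can be attained. It also shows why the non-saturation assumption, whose range is left implicit in [1], cannot be imposed at the optimum alone.

## II. Problem Formulation

The users are partitioned into nonempty clusters $\mathcal S^1,\dots,\mathcal S^O$, one for each operator. User $s$ obtains utility $U_s(x_s)$ from an amount $x_s\in\mathcal I_s=[m_s,M_s]$, where $0\le m_s<M_s$. Operator $o$ holds an amount $y_o$ of the total resource $Z$. The 3-layer problem is

$$
\max_{x_s\in\mathcal I_s,\;y_o\ge0}\ \sum_s U_s(x_s)\quad\text{s.t.}\quad\sum_{s\in\mathcal S^o}x_s\le y_o\ \ \forall o,\qquad\sum_{o=1}^O y_o\le Z. \tag{1}
$$

In the $L$-layer problem, the users are the leaves of a tree with $L$ layers. The root holds $Z$, and the children of each node together hold at most what that node holds.

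We write $[z]_A$ for the projection of $z$ onto a closed interval $A$, and use dots for derivatives.

## III. Distributed Algorithm and Its Convergence

We keep the labels of the assumptions in [1]. Assumption **a.4** is stated below, once local prices have been defined.

**a.1)** Each $U_s$ is increasing, strictly concave, and twice continuously differentiable on $\mathcal I_s$.

**a.2)** $-\ddot U_s\ge1/\alpha_s>0$ on $\mathcal I_s$.

**a.3)** $Z\ge\sum_s m_s$.

**a.5)** $-\ddot U_s\le1/\beta_s<\infty$ on $\mathcal I_s$.

### A. 3-Layer Algorithm and Convergence Results

*1) Demands and Optimal Points:* Let $P_s=[\dot U_s(M_s),\dot U_s(m_s)]\subset[0,\infty)$. At a price $p\ge0$, user $s$ maximizes $U_s(x)-px$ over $\mathcal I_s$. Denote the maximum by $f_s(p)$. The unique maximizer $x_s(p)$ is continuous and nonincreasing in $p$, and is determined by

$$
\dot U_s(x_s(p))=[p]_{P_s}. \tag{2}
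$$

The function $f_s$ is a maximum of affine functions with a unique maximizer, so it is convex with derivative $-x_s(p)$ (Danskin's theorem [6]). Define

$$
\phi_o=\sum_{s\in\mathcal S^o}f_s,\qquad D_o(p)=\sum_{s\in\mathcal S^o}x_s(p),\qquad D=\sum_{o=1}^O D_o .
$$

We call the graphs of $D_o$ and $D$ *demand curves*. The projection intervals of [1] are

$$
J_o=\Big[\min_{s\in\mathcal S^o}\dot U_s(M_s),\ \max_{s\in\mathcal S^o}\dot U_s(m_s)\Big],\qquad
Y_o=\Big[\sum_{s\in\mathcal S^o}m_s,\ \sum_{s\in\mathcal S^o}M_s\Big],\qquad
J=\bigcap_o J_o .
$$

Note that $D_o$ maps $J_o$ onto $Y_o$. The decomposition of (1) consists of three nested problems.

- *Local price.* For a supply $y\in Y_o$, solve $W_o(y)=\min_{\mu\ge0}\{\phi_o(\mu)+\mu y\}$. The objective has derivative $y-D_o(\mu)$, and $D_o(0)\ge y$. Hence the optimal prices are the solutions of $D_o(\mu)=y$. One of them lies in $J_o$, and we denote it by $\mu_o^*(y)$. (It is unique by (14) below.)
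- *Operator resource.* For a global price $\lambda$, maximize $W_o(y)-\lambda y$ over $Y_o$. This quantity is at most $\phi_o(\lambda)$, with equality exactly when $\lambda$ is an optimal price for $y$. Hence $y_o^*(\lambda)=D_o(\lambda)$.
- *Global price.* Minimize $\sum_o\phi_o(\lambda)+\lambda Z$ over $\lambda\ge0$. The derivative is $Z-D(\lambda)$, so a minimizer $\lambda^*$ exists by **a.3**.

The remaining assumption is the following.

**a.4)** Each operator has an *unsaturated* user: its optimal local price lies in the interior of $P_s$ for some $s\in\mathcal S^o$.

Such a user makes the optimal local price unique. The supplies for which **a.4** is required are not listed in [1], whose proof uses it at arbitrary iterates and at the optimum. We accordingly impose it for every supply in the interior of $Y_o$ and for the optimal supply $y_o^*(\lambda^*)$. It cannot hold at the endpoints of $Y_o$.

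*2) Distributed Solution:* The ML-NUM updates [1, Eqns. (24)–(27)], from fastest to slowest, are

$$
\mu_o(t+1)=\big[\mu_o(t)+\gamma_o''\big(D_o(\mu_o(t))-y_o\big)\big]_{J_o}, \tag{3}
$$

$$
y_o(i+1)=\big[y_o(i)+\gamma_o'\big(\mu_o-\lambda\big)\big]_{Y_o}, \tag{4}
$$

$$
\lambda(j+1)=\Big[\lambda(j)+\gamma\Big(\sum_o y_o-Z\Big)\Big]_{J}. \tag{5}
$$

Variables without an iteration index take their current values.

*3) Convergence Rates:* Let

$$
\alpha_o^{(1)}=|\mathcal S^o|\max_{s\in\mathcal S^o}\alpha_s,\qquad \beta_o^{(1)}=\min_{s\in\mathcal S^o}\beta_s, \tag{6}
$$

$$
\alpha^{(2)}=O\max_o\alpha_o^{(1)},\qquad \beta^{(2)}=O\min_o\beta_o^{(1)}. \tag{7}
$$

Assumption **a.4** enters the proof only through two consequences, both checked in Appendix A:

$$
J_o=\bigcup_{s\in\mathcal S^o}P_s\quad\text{for every }o, \tag{8}
$$

$$
\lambda^*\in J\quad\text{and}\quad D(\lambda^*)=Z. \tag{9}
$$

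*Theorem 1 ([1, Thm. 2]):* Let **a.1**–**a.5** hold, and let each iteration start in its projection interval.

**a)** Fix $y_o\in Y_o$ and let $\mu_o^*=\mu_o^*(y_o)$. With $\gamma_o''=2/(\alpha_o^{(1)}+\beta_o^{(1)})$, the iterates of (3) satisfy

$$
|\mu_o(t)-\mu_o^*|\le\left(\frac{\alpha_o^{(1)}-\beta_o^{(1)}}{\alpha_o^{(1)}+\beta_o^{(1)}}\right)^{t}|\mu_o(0)-\mu_o^*|. \tag{10}
$$

**b)** Fix $\lambda\in J$ and let $y_o^*=y_o^*(\lambda)$. Suppose that the local price has converged before each step of (4), i.e., $\mu_o=\mu_o^*(y_o(i))$. With $\gamma_o'=2\alpha_o^{(1)}\beta_o^{(1)}/(\alpha_o^{(1)}+\beta_o^{(1)})$,

$$
|y_o(i)-y_o^*|\le\left(\frac{\alpha_o^{(1)}-\beta_o^{(1)}}{\alpha_o^{(1)}+\beta_o^{(1)}}\right)^{i}|y_o(0)-y_o^*|. \tag{11}
$$

**c)** Suppose that the resources have converged before each step of (5), i.e., $y_o=y_o^*(\lambda(j))$ for all $o$. With $\gamma=2/(\alpha^{(2)}+\beta^{(2)})$,

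$$
|\lambda(j)-\lambda^*|\le\left(\frac{\alpha^{(2)}-\beta^{(2)}}{\alpha^{(2)}+\beta^{(2)}}\right)^{j}|\lambda(0)-\lambda^*|. \tag{12}
$$

*Proof:* See Appendix A. ∎

For a start outside the projection interval, the bounds apply from the first iterate onward.

### B. Extension to $L$-Layer Decomposition

The nodes of layer 2 are the operators. Such a node $n$ has $D_n$, $J_n$, and $Y_n$ as above, and we write $(\alpha_n,\beta_n)$ for its constants in (6). For a higher node $n$ with set of children $\mathcal S^n$, define

$$
D_n=\sum_{a\in\mathcal S^n}D_a,\qquad J_n=\bigcap_{a\in\mathcal S^n}J_a,\qquad Y_n=\sum_{a\in\mathcal S^n}Y_a,
$$

$$
\alpha_n=|\mathcal S^n|\max_{a\in\mathcal S^n}\alpha_a,\qquad \beta_n=|\mathcal S^n|\min_{a\in\mathcal S^n}\beta_a .
$$

Node $n$ maintains a price $\lambda_n$ and a resource $y_n$, with $y_n=Z$ at the root and $y_s=x_s$ for users. Writing $n^+$ for the parent of $n$, the updates are

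$$
\lambda_n\leftarrow\Big[\lambda_n+\gamma_n\Big(\sum_{a\in\mathcal S^n}y_a-y_n\Big)\Big]_{J_n},\qquad
y_n\leftarrow\big[y_n+\gamma_n'(\lambda_n-\lambda_{n^+})\big]_{Y_n}.
$$

*Theorem 2 ([1, Eqns. (45), (46)]):* Let **a.1**–**a.5** hold. Take $\gamma_n=2/(\alpha_n+\beta_n)$ and $\gamma_n'=\alpha_n\beta_n\gamma_n$, and start each iteration in its projection interval. In both of the following cases, every step multiplies the distance to the optimal value by at most $(\alpha_n-\beta_n)/(\alpha_n+\beta_n)$.

**a)** *Price update:* $y_n\in Y_n$ is fixed and has an optimal price in $J_n$, and the children's resources reach their optimal values before each step.

**b)** *Resource update:* $\lambda_{n^+}\in J_{n^+}$ is fixed, and $\lambda_n$ reaches an optimal price for the current $y_n$ before each step.

*Proof:* See Appendix B. ∎

In a), the requirement that an optimal price lie in $J_n$ is implicit in [1]. It is necessary, since the iterates never leave $J_n$. It holds automatically in layer 2, and at the root by (9).

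## IV. Dynamic Allocation Optimality Bounds

The identities (15) and (16) of Appendix A hold for every step size, so they also give the tracking bound of [1, Lemma 3]. The recursion below is that of [1].

Consider any one of the updates, with step size $\eta>0$ and slope constants $\alpha,\beta$. Let $\Gamma=\max\{|1-\eta\beta|,|1-\eta\alpha|\}$ for a price update, and $\Gamma=\max\{|1-\eta/\alpha|,|1-\eta/\beta|\}$ for a resource update. Divide time into slots of $k\ge1$ steps. Each slot starts from the last iterate of the previous slot, projected onto the current interval.

*Corollary 1:* Suppose that $\Gamma<1$ and that every slot satisfies the hypotheses of Theorem 1 or 2 with the same $\alpha,\beta$, except that the step size is $\eta$ and the total demand or price received from below has error at most $\epsilon$. If the optimal value moves by at most $H$ between slots, then the error $e_\tau$ at the end of slot $\tau$ satisfies

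$$
\limsup_{\tau\to\infty}e_\tau\le H\frac{\Gamma^k}{1-\Gamma^k}+\frac{\eta\epsilon}{1-\Gamma}. \tag{13}
$$

*Proof:* By (15) or (16), one step turns an error $e$ into an error of at most $\Gamma e+\eta\epsilon$. Therefore,

$$
e_{\tau+1}\le\Gamma^k(e_\tau+H)+\eta\epsilon\frac{1-\Gamma^k}{1-\Gamma}.
$$

The right side is an affine function of $e_\tau$ with slope $\Gamma^k\in[0,1)$, and its fixed point is the bound in (13). ∎

## V. Numerical Examples

Take one operator, $Z=1/2$, and two users with

$$
U_1(x)=4x-x^2/2\ \text{ on }[0,M],\qquad U_2(x)=2x-x^2/2\ \text{ on }[0,1].
$$

With $\alpha_s=\beta_s=1$, all three rates in Theorem 1 equal $1/3$. The step sizes are $\gamma=\gamma_1''=2/3$ and $\gamma_1'=4/3$. In both examples below, $J=[1,4]$ and $\lambda^*=\mu_1^*(1/2)=7/2$.

### A. Example 1: Attainment of the Rates

Let $M=3$. Then **a.4** holds, and $D(p)=4-p$ on $[2,4]$. Start (3), with $y_1=1/2$, or (5) at the price $3$. Each step multiplies the error by exactly $1/3$. Start (4), with $\lambda=7/2$, at the resource $1$. Each step multiplies the error by exactly $-1/3$. Thus (10)–(12) all hold with equality.

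The restriction on the starting point is needed. With $y_1=1/2$, the start $\mu_1(0)=9/2\notin J_1$ gives $\mu_1(1)=4$, which only halves the error.

### B. Example 2: The Range of Assumption a.4

Let $M=1$, so that $P_1=[3,4]$ and $P_2=[1,2]$. User 1 is unsaturated at the optimal supply $y_1=1/2$. However, $\mu_1(0)=2$ gives $\mu_1(1)=7/3$. The error falls from $3/2$ only to $7/6$, violating (10). Hence **a.4** at the optimum alone does not suffice.

In general, if (8) fails, then $D_o$ is constant on an open subinterval of $J_o$. For the corresponding supply, every point of that subinterval is fixed by (3), so Theorem 1.a fails. Similarly, Theorem 1.c is impossible unless $\lambda^*\in J$. The covering (8) and the inclusion in (9) are therefore forced by the conclusion of the theorem.

## VI. Conclusion

The rates of ML-NUM follow from one bound on the chords of a demand curve. A price update sees the chord slope and a resource update sees its reciprocal, which explains why the rates in (10) and (11) coincide.

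The argument uses the fact that prices are scalar, so several coupled resources would require a different proof. We also do not settle the question, left open in [1], of exact convergence with a fixed finite number of lower-layer iterations.

## Appendix

### A. Proof of Theorem 1

*Consequences of a.4.* Let $p$ be interior to $J_o$. By the definition of $J_o$, some user has $x_s(p)>m_s$ and some user has $x_s(p)<M_s$. Thus $p$ is an optimal local price for the interior supply $D_o(p)$, and **a.4** places $p$ in some $P_s$. The endpoints of $J_o$ are endpoints of intervals $P_s$, so (8) holds.

Likewise, $\lambda^*$ is an optimal local price for $y_o^*(\lambda^*)$, so it is interior to every $J_o$. In particular $\lambda^*>0$, and the derivative $Z-D(\lambda^*)$ vanishes. This is (9).

*Chord slopes.* Let $p<q$ lie in $J_o$, and let $d_s=[q]_{P_s}-[p]_{P_s}$, which is the length of $[p,q]\cap P_s$. By (2) and the mean value theorem for $\dot U_s$,

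$$
x_s(p)-x_s(q)=c_sd_s\quad\text{for some }c_s\in[\beta_s,\alpha_s].
$$

Each $d_s$ is at most $q-p$. By (8), their sum over $s\in\mathcal S^o$ is at least $q-p$. Hence

$$
\beta_o^{(1)}\le\frac{D_o(p)-D_o(q)}{q-p}\le\alpha_o^{(1)}. \tag{14}
$$

Summing over $o$ gives the same bounds for $D$ on $J$, with the constants $\beta^{(2)},\alpha^{(2)}$.

*One step.* In each update, the current point $(p,y)$ and the target $(p^*,y^*)$ lie on one demand curve, over the interval where its chord bounds hold:

| Update | Curve | $(p,y)$ | $(p^*,y^*)$ |
|---|---|---|---|
| (3) | $D_o$ | $(\mu_o(t),\,D_o(\mu_o(t)))$ | $(\mu_o^*,\,y_o)$ |
| (4) | $D_o$ | $(\mu_o^*(y_o(i)),\,y_o(i))$ | $(\lambda,\,y_o^*)$ |
| (5) | $D$ | $(\lambda(j),\,D(\lambda(j)))$ | $(\lambda^*,\,Z)$ |

Thus $y-y^*=-c\,(p-p^*)$ for some $c\in[\beta,\alpha]$, where $\alpha,\beta$ are the constants of that curve. Before projection, the new error of a price update with step $\eta$, or of a resource update with step $\eta'$, is respectively

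$$
p+\eta\,(y-y^*)-p^*=(1-\eta c)(p-p^*), \tag{15}
$$

$$
y+\eta'(p-p^*)-y^*=(1-\eta'/c)(y-y^*). \tag{16}
$$

The theorem takes $\eta=2/(\alpha+\beta)$ and $\eta'=\alpha\beta\eta$. Both factors therefore have the form $1-\eta u$, with $u=c$ or $u=\alpha\beta/c$. In either case $u\in[\beta,\alpha]$, so

$$
|1-\eta u|\le\frac{\alpha-\beta}{\alpha+\beta}.
$$

Projection onto an interval containing the target cannot increase the error. Iterating gives (10), (11), and (12). ∎

### B. Proof of Theorem 2

The intermediate variables impose no further constraint on the users below a node $n$. The optimality conditions of Sec. III-A therefore apply with $\mathcal S^o$ replaced by the set of these users. That is, a price $p$ is optimal for a supply $y\in Y_n$ exactly when $D_n(p)=y$, and the optimal resource at the parent's price is $D_n(\lambda_{n^+})$.

Summing (14) up the tree shows that the chords of $D_n$ over $J_n$ have slopes in $[-\alpha_n,-\beta_n]$. In case a), the children's resources sum to $D_n(\lambda_n)$. Apply (15) to the points $(\lambda_n,D_n(\lambda_n))$ and $(\lambda_n^*,y_n)$, where $\lambda_n^*\in J_n$ is the optimal price. In case b), both $\lambda_n$ and $\lambda_{n^+}$ lie in $J_n$, and $D_n(\lambda_n)=y_n$. Apply (16) to the points $(\lambda_n,y_n)$ and $(\lambda_{n^+},D_n(\lambda_{n^+}))$. The factors and the projections are bounded as in Appendix A. ∎
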